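# Polynomial-time approximation of diameters and largest simplices of projected polytopes in Minkowski spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a polytope in $\ell_p^n$ be given as a linear image of a polytope defined by $m$ inequalities. For rational $p\geq2$, we approximate its diameter in deterministic polynomial time within the factor $O(n^{1/p-2/p^3}\sqrt{\log m})$. This is polynomially better than is possible for bodies given by oracles. The exponent is optimal unless CLIQUE has a randomized fixed-parameter algorithm. More generally, consider a polynomial-time computable, 2-convex symmetric norm with fundamental function $\varphi$, and fix $j$. Under the same hypothesis, the best approximation factor for the measure of a largest $j$-simplex in such a polytope is $\varphi(n/\varphi(\varphi(n)^2))^j$, up to powers of $\log n$ and $\log m$. For rational $1\leq p<2$, the hypothesis places the optimal exponent for the diameter between $1/(p+2)$ and $1/(2p)$.

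*MSC:* 52B55; 52A21; 68Q17; 68W25; 90C26

*Keywords:* Diameter; Simplex; Norm maximization; Extended formulation; Minkowski space; Hardness of approximation

## 0. Introduction

Throughout, $\mathbb M^n=(\mathbb R^n,\|\ \|)$ is a Minkowski space, that is, a real normed space of dimension $n$. The norm of $\ell_p^n$ is written $\|\ \|_p$, and $\log$ has base 2. In each $j$-dimensional subspace and its translates, we scale Lebesgue measure so that the unit ball of the subspace has the measure of the Euclidean unit $j$-ball. For a compact convex set $K$, let $\sigma(K,j)$ be the largest measure of a $j$-simplex in $K$, or 0 if $\dim K<j$. Thus $\sigma(K,1)=\operatorname{diam}K$.

A *projected polytope* is a set $K=\{Tx: Ax\leq b\}\subset\mathbb R^n$, where the data are rational and the $m$ inequalities $Ax\leq b$ define a nonempty bounded set. Polytopes given by vertices ($\mathscr V$-polytopes), by inequalities ($\mathscr H$-polytopes), or as sums of segments all have short presentations of this kind. With $j$ fixed and $n$ variable, we study this task:

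*Given a projected polytope $K$ in $\mathbb M^n$, approximate $\sigma(K,j)$.*

For $j=1$ this amounts, up to constant factors, to maximizing $\|Tx\|$ over the feasible region of a linear program. An algorithm is said to have *accuracy* $\alpha$ if its output lies between $\alpha\,\sigma(K,j)$ and $\sigma(K,j)$.

Brieden, Gritzmann and Klee [5] studied the Euclidean problem for convex bodies given by oracles, a model that also treats $\mathscr V$- and $\mathscr H$-polytopes alike. In that model, the best polynomial-time accuracy for the diameter in $\ell_p^n$, $2\leq p<\infty$, is $n^{-1/p}$ up to logarithmic factors [4]. The negative results of [4,5] rest on the algorithm's ignorance of the body. They leave open what can be done when a linear program for the body is in plain view.

Several results bear on this question. For $\mathscr V$-polytopes the diameter is easy, and Euclidean $j$-simplices can be approximated within $e^{j/2+o(j)}$ [16]. The Euclidean diameter of a centrally symmetric $\mathscr H$-polytope can be approximated within $O(\sqrt{\log m})$ [15]. For $1<p<\infty$, maximizing $\|\ \|_p$ over $\mathscr H$-polytopes is NP-hard [2], is W[1]-hard with the dimension as parameter [12], and admits no constant accuracy unless P = NP [3]. See [1] for recent hardness results concerning sections of cross-polytopes. We know of no earlier polynomial improvement on the oracle bound for general polytopes in $\ell_p^n$ with $2<p<\infty$.

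We answer the question for a class of norms that contains $\|\ \|_p$ for $p\geq2$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates and $\|e_1\|=1$. It is *2-convex* if

$$x\mapsto\big\|(\sqrt{|x_1|},\dots,\sqrt{|x_n|})\big\|^2$$

is again a norm. For such a norm and real $t\geq1$, put

$$\varphi(t)=\max\{\|x\|:\ \|x\|_\infty\leq1,\ \|x\|_2^2\leq t\}.$$

At integers $t\leq n$ this is the fundamental function $\|e_1+\dots+e_t\|$. The decisive quantity is

$$\rho_n=\varphi\!\left(\frac{n}{\varphi(\varphi(n)^2)}\right).$$

Suppose that a polynomial-time computable, 2-convex symmetric norm is given in each dimension. Our positive result (Theorem 2.4) is a deterministic polynomial-time algorithm of accuracy

$$c_j\left(\frac{1}{\rho_n\sqrt{\log 2m}}\right)^{j},$$

where $c_j>0$ depends only on $j$. Our negative result (Theorem 3.5) assumes that CLIQUE has no randomized fixed-parameter algorithm. It says that no polynomial-time algorithm, even a randomized one, has accuracy

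$$\left(\frac{\log^3n}{\rho_n}\right)^{j}.$$

This holds already for inputs with $m\leq n^{\log n}$, where the two bounds differ only by a power of $\log n$.

For $\ell_p^n$ with $p\geq 2$ we have

$$\rho_n=\Theta\big(n^{1/p-2/p^3}\big).$$

Unlike the oracle exponent $1/p$, this exponent is not monotone. It rises from $1/4$ at $p=2$ to about $0.272$ at $p=\sqrt6$, and then falls. As a second example, let $\|x\|^2$ be the sum of the $t$ largest $x_i^2$. Then $\rho_n=\min\{t^{1/2},n^{1/2}t^{-1/4}\}$. For $t$ near $n^{2/3}$ this is of order $n^{1/3}$, the largest possible value.

Two cases remain open. For $1\leq p<2$ we only place the exponent for the diameter between $1/(p+2)$ and $1/(2p)$ (Theorems 2.3 and 3.6). Also, our hard instances use many auxiliary variables. So the algorithm applies to $\mathscr H$-polytopes in $\mathbb R^n$, but we do not prove that it is optimal for that subclass.

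Section 1 fixes the model and collects facts on norms and volumes. Section 2 gives the algorithms, and hence lower bounds on the accuracy. Section 3 gives the upper bounds.

## 1. Preliminaries

### 1.1. The model of computation

We use binary Turing machines, and running times refer to the encoding length of $(A,b,T)$. We write $P=\{x:Ax\leq b\}$, so that $K=TP$. The rows of $A$ are $a_1^{\mathrm T},\dots,a_m^{\mathrm T}$. A randomized algorithm must attain its accuracy with probability at least $3/4$.

A sequence of norms, one in each dimension, is *polynomial-time computable* if $\|x\|$ can be found within $\varepsilon$ in time polynomial in the encoding lengths of $x$ and $\varepsilon$. The sequence is fixed in advance. The results of Section 3 use the following assumption.

**Clique hypothesis.** *There are no computable function $g$ and constant $c$ for which a bounded-error randomized algorithm decides in time $g(k)N^c$ whether a graph with $N$ vertices has a clique of size $k$.*

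This is the randomized form of FPT $\neq$ W[1]. It follows from the randomized exponential time hypothesis by the reduction in [6].

### 1.2. Some norm and volume estimates

For an integer $1\leq t\leq n$, let $|x|_t$ be the mean of the $t$ largest of $|x_1|,\dots,|x_n|$. For a 2-convex symmetric norm we abbreviate

$$s=\varphi(n)^2,\qquad q=\varphi(s),\qquad\text{so that}\quad\rho_n=\varphi(n/q).$$

Invariance under sign changes makes a symmetric norm monotone in the absolute values of the coordinates.

**Proposition 1.1.** *For each 2-convex symmetric norm:*

(a) $\|x\|_\infty\leq\|x\|\leq\|x\|_2\leq\sqrt{n/s}\,\|x\|$.

(b) *For integers $1\leq t\leq n$, $\varphi(t)=\|e_1+\dots+e_t\|$ and $|x|_t\leq\|x\|/\varphi(t)$.*

(c) *$\varphi$ is nondecreasing, and $\varphi(\lambda t)\leq\sqrt\lambda\,\varphi(t)$ for $\lambda\geq1$. In particular, $1\leq q\leq\sqrt s\leq\sqrt n$.*

(d) $\rho_n\leq n^{1/3}$.

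**Proof.** Let $\nu$ be the norm in the definition of 2-convexity, so that $\|x\|^2=\nu(x_1^2,\dots,x_n^2)$. For integral $t$, the vertices of $\{y\in[0,1]^n:\sum y_i\leq t\}$ are 0/1 vectors. This gives the formula in (b). For the inequality in (b), keep the $t$ largest absolute values of $x$ and average over their permutations.

The first two inequalities in (a) follow from monotonicity and from the triangle inequality for $\nu$. The third follows by averaging $(x_1^2,\dots,x_n^2)$ over all permutations. For (c), replace $x$ by $x/\sqrt\lambda$ in the definition of $\varphi$.

By (c), $\rho_n^2$ is bounded by each of $s$, $n/q$ and $\max\{q^2,nq/s\}$. If the maximum is $q^2$, then $\rho_n^6\leq q^2(n/q)^2=n^2$. Otherwise the product of the three bounds is $n^2$. □

**Proposition 1.2.** *For each $j$ there is $C_j$ such that the following hold for each $j$-simplex $S=\operatorname{conv}\{v_0,\dots,v_j\}$ in a Minkowski space.*

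(a) *The measure of $S$ is within a factor $C_j$ of $\prod_{i=1}^j\operatorname{dist}(v_i,\operatorname{aff}\{v_0,\dots,v_{i-1}\})$.*

(b) *Suppose that for $i=0,\dots,j-1$ all vertices of $S$ are within distance $d_i$ of a subspace $E_i$ with $\dim E_i\leq i$. Then the measure of $S$ is at most $C_j\,d_0\cdots d_{j-1}$.*

**Proof.** The vertices and the $E_i$ span a space whose dimension is bounded in terms of $j$. By John's theorem we may therefore assume that the norm is Euclidean. Then (a) is the formula of base times height. For (b), $j!$ times the measure of $S$ is the product of the singular values of $(v_1-v_0,\dots,v_j-v_0)$. This matrix is within $2\sqrt j\,d_i$ of a matrix of rank at most $i$, which bounds its $(i+1)$st singular value. □

## 2. The lower bounds

The algorithm computes a finite set $Z\subset K$ without looking at the norm. A linear relaxation supplies one point of $K$ for each inequality of $P$. If these points are close together, then the same relaxation shows that $K$ is either small or wide in a sparse direction.

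The relaxation and the points obtained from it come from the lifting methods of Sherali and Adams [19] and Lovász and Schrijver [14]. Rounding by random signs at a logarithmic cost is familiar from [15]. A related use of the rows of a matrix as additional test vectors appears in [10].

After a translation we assume that $0\in P$. Put $r=\lceil\log 2m\rceil$.

### 2.1. A linear relaxation

**Lemma 2.1.** *In polynomial time one can compute points $x,x_1,\dots,x_m\in P$ and a symmetric matrix $S$ such that, with $\beta_i=b_i-a_i^{\mathrm T}x$ and $G=TST^{\mathrm T}$,*

$$Sa_i=\beta_i(x-x_i)\quad(1\leq i\leq m),\tag{1}$$

$$\|z\|_2^2\leq\|Tx\|_2^2+\operatorname{tr}G\quad(z\in K).\tag{2}$$

**Proof.** Consider the pairs $(x,X)$ with $x\in P$, $X$ symmetric, and

$$b_ib_l-b_ia_l^{\mathrm T}x-b_la_i^{\mathrm T}x+a_l^{\mathrm T}Xa_i\geq0\qquad(1\leq i,l\leq m).$$

With $S=X-xx^{\mathrm T}$, these inequalities read $\beta_i\beta_l+a_l^{\mathrm T}Sa_i\geq0$. If $\beta_i>0$, they say that $x_i=x-Sa_i/\beta_i$ belongs to $P$. If $\beta_i=0$, they say that $A(-Sa_i)\leq0$. Since $P$ is bounded, this forces $Sa_i=0$, and we put $x_i=x$. So (1) holds for each feasible pair.

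The $a_i$ span the space of variables, so (1) also shows that the feasible set is bounded. Maximize $\operatorname{tr}(TXT^{\mathrm T})$ over it by linear programming. Since $(y,yy^{\mathrm T})$ is feasible for each $y\in P$, an optimal pair satisfies (2). □

### 2.2. Sparse test directions

**Lemma 2.2.** *In polynomial time one can compute a finite set $Z\subset K$ containing 0, together with preimages in $P$, that has the following property. Let*

$$\delta=\max_{y\in Z-Z}\|y\|_2,\qquad\omega_t=\max_{y\in Z-Z}|y|_t.$$

*Then for all $z\in K$ and $t=1,\dots,n$,*

$$\|z\|_\infty\leq\omega_1,\qquad\|z\|_2^2\leq\delta^2+6rn\,\omega_t\max\{\omega_1,\delta\sqrt{t/n}\}.$$

**Proof.** Place in $Z$ the points $0,Tx,Tx_1,\dots,Tx_m$, and a maximizer and a minimizer over $K$ of each coordinate. This gives the first inequality. By (2), the second holds if $\operatorname{tr}G\leq0$, so suppose that $\operatorname{tr}G>0$. By (1), the vectors $c_i=T(x-x_i)\in Z-Z$ are then not all zero.

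For each $t$ we add two more points to $Z$. Put

$$\theta=t/n,\qquad\gamma=\max_i\max\{\|c_i\|_\infty,\sqrt\theta\,\|c_i\|_2\}.$$

Let $\psi\in\{0,\pm1\}^n$ have independent coordinates, each taking the values $1$ and $-1$ with probability $\theta/2$ apiece. Since $\cosh y-1\leq y^2$ for $|y|\leq1$,

$$\mathbf E\cosh(\psi^{\mathrm T}c_i/\gamma)=\prod_{l=1}^n\big(1+\theta(\cosh(c_{il}/\gamma)-1)\big)\leq e.$$

Hence $\mathbf E(\psi^{\mathrm T}c_i/\gamma)^{2r}\leq(e-1)(2r)!\leq(2r)^{2r}$. Define

$$u=\frac{\|\psi\|_2^2}{t},\qquad v_i=\frac{|\psi^{\mathrm T}c_i|}{2r\gamma},\qquad\Psi=3+u^2+\frac1m\sum_{i=1}^mv_i^{2r}.$$

We have $\mathbf Eu^2\leq2$, and so $\mathbf E\Psi\leq6$. Also $\mathbf E\,\psi^{\mathrm T}G\psi=\theta\operatorname{tr}G$. Thus some $\psi$ satisfies

$$\psi^{\mathrm T}G\psi\geq\tfrac16\,\theta\,\Psi\operatorname{tr}G>0.\tag{3}$$

We find one by the method of conditional expectations. This takes polynomial time, since $\gamma^2$ is rational and the moments up to order $2r$ of a sum of independent variables can be computed by adding one variable at a time.

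For this $\psi$ let $v=\max_iv_i$. If $v>2$, then $v^{2r}/m\geq v^2$. Hence in every case

$$(1+u)v\leq1+u^2+v^2/2\leq\Psi.\tag{4}$$

By (1), $|a_i^{\mathrm T}ST^{\mathrm T}\psi|\leq2r\gamma v\,\beta_i$ for all $i$. If $v$ were zero, then $ST^{\mathrm T}\psi$ would vanish, contrary to (3). So $v>0$, and both points $x\pm ST^{\mathrm T}\psi/(2r\gamma v)$ lie in $P$.

Add to $Z$ a maximizer $z^+$ and a minimizer $z^-$ of $\psi^{\mathrm T}z$ over $K$. By (3) and (4),

$$\psi^{\mathrm T}(z^+-z^-)\geq\frac{\psi^{\mathrm T}G\psi}{r\gamma v}\geq\frac{\theta(1+u)\operatorname{tr}G}{6r\gamma}.$$

As $\psi$ has $tu$ nonzero coordinates, the left side is at most $t(1+u)\omega_t$. Therefore $\operatorname{tr}G\leq6rn\,\omega_t\gamma$. Finally $\gamma\leq\max\{\omega_1,\delta\sqrt{t/n}\}$ and $\|Tx\|_2\leq\delta$, so (2) completes the proof. □

**Theorem 2.3.** *For each projected polytope $K$, the set $Z$ of Lemma 2.2 satisfies*

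$$\operatorname{diam}K\leq7\sqrt r\,\rho_n\operatorname{diam}Z$$

*in every 2-convex symmetric norm. In $\ell_p^n$ with $1\leq p<2$, the same inequality holds with $n^{1/(2p)}$ in place of $\rho_n$.*

**Proof.** Let $L=\operatorname{diam}Z$ and $z\in K$. In the first case take $t=\lceil s\rceil\leq2s$. Proposition 1.1 gives

$$\omega_1\leq L,\qquad\omega_t\leq L/q,\qquad\delta\leq L\sqrt{n/s}.$$

Since $s\geq q$, Lemma 2.2 yields $\|z\|_\infty\leq L$ and

$$\|z\|_2^2\leq(1+6\sqrt2\,r)L^2n/q\leq10rL^2n/q.$$

Thus $\|z\|\leq L\varphi(10rn/q)\leq\sqrt{10r}\,\rho_nL$.

In the second case take $t=n$. Now $\omega_1\leq\delta\leq L$ and $\omega_n\leq Ln^{-1/p}$, so $\|z\|_2^2\leq7rL^2n^{1-1/p}$. Hence

$$\|z\|_p\leq n^{1/p-1/2}\|z\|_2\leq\sqrt{7r}\,n^{1/(2p)}L.$$

In both cases $\operatorname{diam}K$ is at most twice the bound obtained. □

### 2.3. From diameters to simplices

We choose vertices greedily, as in [11]. Orthogonal projections are replaced by projections of bounded norm.

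**Theorem 2.4.** *Fix $j$ and a polynomial-time computable sequence of 2-convex symmetric norms. A deterministic polynomial-time algorithm approximates $\sigma(K,j)$ for projected polytopes with accuracy $c_j(\rho_n\sqrt{\log2m})^{-j}$, where $c_j>0$ depends only on $j$. If $\dim K\geq j$, it also returns a $j$-simplex in $K$ whose measure is at least the estimate.*

**Proof.** Put $R=7\sqrt r\,\rho_n$, $v_0=0$ and $Q_0=I$. Suppose we have $v_1,\dots,v_i\in K$, spanning $E_i$, and a rational map $Q_i$ of operator norm at most $3^i$ such that $Q_iE_i=\{0\}$ and $Q_iy-y\in E_i$ for all $y$. Then

$$\operatorname{dist}(y,E_i)\leq\|Q_iy\|\leq3^i\operatorname{dist}(y,E_i).$$

Apply Theorem 2.3 to the projected polytope $Q_iK$. From the resulting set $Z$, choose a point $w_i=Q_iv_{i+1}$, with $v_{i+1}\in K$, whose norm is at least half the largest norm in $Z$. Then

$$\max_{y\in K}\operatorname{dist}(y,E_i)\leq4R\|w_i\|,\qquad\|w_i\|\leq3^i\operatorname{dist}(v_{i+1},E_i).\tag{5}$$

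If $w_i=0$, then $K\subset E_i$ and $\sigma(K,j)=0$. Otherwise compute a rational functional $f$ with $f(w_i)=1$ and dual norm at most $2/\|w_i\|$. This is a weak separation problem for the unit ball, which is solvable in polynomial time from norm evaluations [9, Chapter 4]. Define $Q_{i+1}y=Q_iy-f(Q_iy)w_i$. This map has the properties required for the next step.

After $j$ steps let $W=\prod_{i<j}\|w_i\|$. By (5) and Proposition 1.2, $\sigma(K,j)\leq C_j(4R)^jW$, while $\operatorname{conv}\{v_0,\dots,v_j\}$ has measure at least $3^{-j^2}W/C_j$. Return this simplex, together with a lower estimate of the last number that is correct within a factor 2. □

## 3. The upper bounds

From a graph we construct a projected polytope. If the graph has a $k$-clique, the polytope contains a vector with about $n/q$ coordinates equal to $\pm1$. If not, each of its points obeys two different estimates, and together these force its norm to be polylogarithmic.

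Encoding a clique by linear combinations of its vertices is an idea of Lin [13]. We use the additive polynomials that underlie Gabidulin's codes [8], and local distributions in the manner of [19].

Let the graph have $N$ vertices, and let $k\geq2$. Let $n$ be the least power of 2 with $n^{k^2}\geq N$. We assume that $N$, and hence $n$, exceeds a suitable computable function of $k$ and $j$, since smaller graphs can be searched exhaustively. In particular, we assume

$$n>k^2,\qquad n\geq j^2,\qquad \log n\geq2^k.$$

Let $\mathbb F$ be the field with $n$ elements, and identify the vertices with distinct elements of $\Sigma=\mathbb F^{k^2}$. Since $|\Sigma|\leq2^{k^2}N$, any running time polynomial in $|\Sigma|$ has the form $g(k)N^c$.

### 3.1. A polytope that forbids short lists

For $v=(v_0,\dots,v_{k-1})\in\Sigma^k$ and $\xi\in\mathbb F$, put

$$f_v(\xi)=\sum_{i=0}^{k-1}\xi^{2^i}v_i.$$

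As $\mathbb F$ has characteristic 2, the map $f_v:\mathbb F\to\Sigma$ is additive.

**Lemma 3.1.** *In time polynomial in $|\Sigma|$ one can construct a projected polytope $\Pi$ containing 0, whose points are families $\pi=(\pi_\xi)_{\xi\in\mathbb F}$ of nonnegative measures on $\Sigma$, each of mass at most 1, with these properties.*

(a) *If $v$ lists the vertices of a $k$-clique, then the family of unit masses at the points $f_v(\xi)$ belongs to $\Pi$.*

(b) *If there is no $k$-clique, then for each $\pi\in\Pi$ and all sets $L_\xi\subset\Sigma$ with $|L_\xi|\leq n$,*

$$\sum_{\xi\in\mathbb F}\pi_\xi(L_\xi)\leq2^{k-1}.$$

**Proof.** Let $\mathbb F'$ be the extension of $\mathbb F$ with $n^{2k+3}$ elements. Let $H$ be the set of $\mathbb F$-linear maps $h:\Sigma\to\mathbb F'$ of the form $h(y)=\sum_ly_l\alpha^{l-1}$, where $\alpha\in\mathbb F'$. A nonzero $y$ is annihilated by fewer than $k^2$ of them. So for any $n^{2k+2}$ or fewer nonzero vectors, some $h\in H$ annihilates none.

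Call the following linear functions of $v\in\Sigma^k$ *observables*:

$$o_\xi(v)=f_v(\xi),\qquad o_{i,l}(v)=(v_i,v_l),\qquad o_h(v)=(hv_0,\dots,hv_{k-1}),$$

where $\xi\in\mathbb F$, $0\leq i<l<k$ and $h\in H$. There are at most $3|\Sigma|^2$ observables, and each takes at most $|\Sigma|^4$ values.

For every set $O$ of at most four observables, introduce as variables a nonnegative measure $\mu_O$ on the set $\{(o(v))_{o\in O}:v\in\Sigma^k\}$ of their joint values. This set can be listed by linear algebra. Impose three kinds of linear constraints:

- the total mass $\mu_\emptyset$ is at most 1;
- for $O'\subset O$, the measure $\mu_{O'}$ is the marginal of $\mu_O$;
- the measure of each $o_{i,l}$ is supported on pairs of adjacent vertices.

Let $\Pi$ be the image of this polytope under $\pi_\xi=\mu_{\{o_\xi\}}$. Then $0\in\Pi$, and (a) is clear.

For (b), regard each pair $(\xi,y)$ with $y\in L_\xi$ as a linear equation $f_v(\xi)=y$ in the unknown $v$. There are at most $n^2$ such equations. Their coefficient vectors lie in $\mathbb F^k$, so each unsolvable subsystem contains an unsolvable one with at most $k+1$ equations. For each of these small subsystems, fix an $\mathbb F$-linear combination of its equations that reads $0=y^*$ with $y^*\neq0$. There are at most $n^{2k+2}$ such vectors $y^*$. Choose $h\in H$ that annihilates none of them.

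We now query three observables in turn, considering only outcomes of positive measure.

*First query.* Let $a=(a_0,\dots,a_{k-1})$ be the value of $o_h$. An equation $(\xi,y)$ is compatible with $a$ only if $\sum_i\xi^{2^i}a_i=hy$. The equations satisfying this condition have a common solution $v^a$, for otherwise some $hy^*$ would be zero.

*Second query.* As $v^a$ is not a clique, there are $i<l$ for which $(v_i^a,v_l^a)$ is not a pair of adjacent vertices. Query $o_{i,l}$. Its value $(w_i,w_l)$ is such a pair, so we may suppose that $w_i\neq v_i^a$.

*Third query.* Choose $h'\in H$ with $h'w_i\neq h'v_i^a$, and let $a'$ be the value of $o_{h'}$. Then $a_i'=h'w_i\neq h'v_i^a$.

An equation $(\xi,y)$ compatible with all three answers satisfies

$$y=f_{v^a}(\xi)\quad\text{and}\quad\sum_{e=0}^{k-1}\xi^{2^e}(a'_e-h'v_e^a)=0.$$

The last polynomial in $\xi$ is nonzero, so it has at most $2^{k-1}$ roots.

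By the marginal constraints, the measures of the possible triples of answers add up to at most 1. For the same reason, $\pi_\xi(L_\xi)$ is the sum, over these triples, of the measure of the event that the triple occurs and $o_\xi\in L_\xi$. For a given triple, this measure is nonzero for at most $2^{k-1}$ values of $\xi$, and it never exceeds the measure of the triple. Summation gives (b). □

### 3.2. Sampling characters

Let $u_1,\dots,u_J$ be independent, uniformly random characters $\Sigma\to\{\pm1\}$ of the additive group of $\Sigma$, where $J\leq n$. Let $U$ be the matrix $(u_i(y))$. We use the restricted isometry theorem for bounded orthonormal systems, which goes back to Rudelson and Vershynin [18], in the following special case of [7, Theorem 12.31].

**Proposition 3.2.** *There is an absolute constant $C$ with this property. If $J\geq Ct\ln^4|\Sigma|$, then with probability at least $1-|\Sigma|^{-\ln^3|\Sigma|}$, each $x\in\mathbb R^\Sigma$ with at most $t$ nonzero coordinates satisfies $\|Ux\|_2^2\leq2J\|x\|_2^2$.*

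With each $\pi\in\Pi$ associate the numbers

$$g_i(\xi)=\sum_{y\in\Sigma}\pi_\xi(y)u_i(y)\qquad(1\leq i\leq J,\ \xi\in\mathbb F).$$

They depend linearly on $\pi$. For the family in Lemma 3.1(a), each $g_i=u_i\circ f_v$ is an additive character of $\mathbb F$.

**Lemma 3.3.** *Let $\lambda=C'k^4\log^2n$, where $C'\geq1$ is a suitable absolute constant. If there is no $k$-clique, then with probability at least $0.99$ every $\pi\in\Pi$ admits a decomposition $g=g'+g''$ with*

$$\sum_\xi|g_i'(\xi)|\leq\lambda\quad\text{for each }i,\qquad\sum_ig_i''(\xi)^2\leq\lambda^2\quad\text{for each }\xi.\tag{6}$$

**Proof.** Split $\pi_\xi$ into its restriction $\pi_\xi'$ to $L_\xi=\{y:\pi_\xi(y)>1/n\}$ and the remainder $\pi_\xi''$. Split $g$ accordingly. The first estimate follows from Lemma 3.1(b), since $2^{k-1}\leq\lambda$.

For $x=\pi_\xi''$ we have $\|x\|_1\leq1$ and $\|x\|_2\leq n^{-1/2}$. Let $t=\lfloor J/(C\ln^4|\Sigma|)\rfloor$. If $t=0$, then $\|Ux\|_2\leq\sqrt J\leq\lambda$.

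Otherwise assume the event in Proposition 3.2. Order the coordinates of $x$ decreasingly and cut them into blocks of length $t$. Each block after the first has Euclidean norm at most $t^{-1/2}$ times the sum of the preceding block. Hence

$$\|Ux\|_2\leq\sqrt{2J}\,(n^{-1/2}+t^{-1/2})\leq\sqrt2+2\sqrt C\ln^2|\Sigma|\leq\lambda.\qquad\square$$

### 3.3. The gap

**Lemma 3.4.** *Fix $j$ and a polynomial-time computable sequence of 2-convex symmetric norms. In randomized time polynomial in $|\Sigma|$, one can construct a projected polytope $K_0\subset\mathbb M^n$ that contains 0, uses at most $n/j$ coordinates, and has these properties.*

(a) *If there is a $k$-clique, then $K_0$ has a point of norm at least $\rho_n/\sqrt{2j}$.*

(b) *If there is none, then with probability at least $0.99$ all points of $K_0$ have norm at most $9\lambda$.*

**Proof.** From approximate values of $\varphi$, find integers $\alpha,\beta\geq0$ such that $q_1=2^\alpha$ and $q_2=2^\beta$ satisfy

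$$q/4\leq q_1\leq q,\qquad\sqrt s/4\leq q_1q_2\leq\sqrt s.$$

This is possible because $1\leq q\leq\sqrt s$. Since $q_1q_2^2\leq s\leq n$, we may identify $\mathbb F_2^\alpha\times\mathbb F_2^\beta\times\mathbb F_2^\beta$ with an additive subgroup of $\mathbb F$. Write its elements as $(\chi,\eta,\zeta)$.

Take $J=\lfloor n/(jq_1)\rfloor\geq1$. For $1\leq i\leq J$ and $a\in\mathbb F_2^\alpha$, define

$$y_{i,a}=\frac1{q_1}\sum_\chi(-1)^{a\cdot\chi}g_i(\chi,0,0),$$

$$z_{i,a}=\frac1{q_1q_2}\sum_{\chi,\eta,\zeta}(-1)^{a\cdot\chi+\eta\cdot\zeta}g_i(\chi,\eta,\zeta).$$

Pad these vectors with zeros to length $n$. Let $K_0$ consist of the vectors $z$ arising from those $\pi\in\Pi$ that satisfy the linear inequalities

$$-y_{i,a}\leq z_{i,a}\leq y_{i,a}\quad\text{for all }i,a.\tag{7}$$

Suppose that there is a clique, and take $\pi$ as in Lemma 3.1(a). Each $g_i$ is a character, say

$$g_i(\chi,\eta,\zeta)=(-1)^{a_i\cdot\chi+c_i\cdot\eta+d_i\cdot\zeta}.$$

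So $y_{i,a}$ equals 1 for $a=a_i$ and 0 otherwise. The function $\eta\cdot\zeta$ is the standard bent function [17]: summing first over $\eta$ gives

$$\sum_{\eta,\zeta}(-1)^{\eta\cdot\zeta+c_i\cdot\eta+d_i\cdot\zeta}=q_2(-1)^{c_i\cdot d_i}.$$

Thus $z_{i,a}=\pm y_{i,a}$. Hence (7) holds and $\|z\|=\varphi(J)$. Since $n/q\leq2jJ$, assertion (a) follows from Proposition 1.1(c).

Now suppose that there is no clique and that the event in Lemma 3.3 occurs. Let $z\in K_0$. The decomposition of $g$ induces decompositions $y=y'+y''$ and $z=z'+z''$. The first part of (6) gives

$$\|y'\|_\infty\leq\frac{\lambda}{q_1},\qquad\|z'\|_\infty\leq\frac\lambda{q_1q_2}.$$

Parseval's identity and the second part of (6) give

$$\|y''\|_2^2=\frac1{q_1}\sum_\chi\sum_ig_i''(\chi,0,0)^2\leq\lambda^2.$$

The same computation applies for each of the $q_2^2$ pairs $(\eta,\zeta)$. The triangle inequality therefore gives $\|z''\|_2\leq q_2\lambda$.

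Let $w$ have coordinates $\min\{\lambda/q_1,|z''_{i,a}|\}$. By (7), we have coordinatewise

$$|z|\leq\min\{|y'|+|y''|,\ |z'|+|z''|\}\leq|y''|+|z'|+w.$$

The first two terms satisfy

$$\|y''\|\leq\|y''\|_2\leq\lambda,\qquad\|z'\|\leq\frac{\lambda\varphi(n)}{q_1q_2}\leq4\lambda.$$

For the third, $\|w\|_\infty\leq\lambda/q_1$ and $\|w\|_2\leq q_2\lambda\leq(\lambda/q_1)\sqrt s$. By the definition of $\varphi$,

$$\|w\|\leq\lambda\varphi(s)/q_1\leq4\lambda.$$

Adding the three bounds proves (b). □

**Theorem 3.5.** *Assume the clique hypothesis. Fix $j$ and a polynomial-time computable sequence of 2-convex symmetric norms. No randomized polynomial-time algorithm approximates $\sigma(K,j)$ for projected polytopes with accuracy $(\log^3n/\rho_n)^j$ for all large $n$. This remains true for inputs with $m\leq n^{\log n}$.*

**Proof.** Let $K$ be the sum of $j$ copies of $K_0$ placed on disjoint sets of coordinates. Its presentation has size $|\Sigma|^{O(1)}=n^{O(k^2)}$. This is at most $n^{\log n}$ when $n$ is large in terms of $k$ and $j$.

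If there is a clique, then $K$ contains 0 and $j$ disjointly supported vectors of norm at least $\rho_n/\sqrt{2j}$. By monotonicity, the distance of each from the span of the others equals its norm. Proposition 1.2(a) shows that an algorithm with the stated accuracy returns at least

$$C_j^{-1}(2j)^{-j/2}\log^{3j}n.$$

If there is no clique, then with probability at least $0.99$ all points of $K$ have norm at most $9j\lambda$. By Proposition 1.2(b), with all $E_i=\{0\}$, the algorithm then returns at most

$$C_j(9jC'k^4)^j\log^{2j}n.$$

For $n$ large in terms of $k$ and $j$, the number $\log^{5j/2}n$ separates these two bounds. So the existence of a $k$-clique is decided in time $(2^{k^2}N)^{O(1)}$, with error probability at most $0.26$. This contradicts the hypothesis. □

For $p<2$ we use the numbers $g_i(\xi)$ themselves as coordinates.

**Theorem 3.6.** *Assume the clique hypothesis, and let $p\in[1,2)$ be rational. No randomized polynomial-time algorithm approximates the diameter of projected polytopes in $\ell_p^n$ with accuracy $n^{-1/(p+2)}\log^3n$ for all large $n$, even when $m\leq n^{\log n}$.*

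**Proof.** Take $J=\lfloor n^{2/(p+2)}\rfloor$ and any $V\subset\mathbb F$ with $|V|=\lfloor n^{p/(p+2)}\rfloor$. Let $K$ be the image of $\Pi$ under $\pi\mapsto(g_i(\xi))_{i\leq J,\,\xi\in V}$, padded with zeros. Put $\nu=n^{1/p-1/(p+2)}$.

A clique gives a point of $K$ with at least $n/4$ coordinates equal to $\pm1$. As $0\in K$, the algorithm then returns at least $\nu\log^3n/4$.

If there is no clique, then with probability at least $0.99$, (6) and Hölder's inequality bound the norm of every point of $K$ by

$$\lambda J^{1/p}+\lambda|V|^{1/p}J^{1/p-1/2}\leq2\lambda\nu.$$

The algorithm then returns at most $4C'k^4\nu\log^2n$. The two cases are separated as in the proof of Theorem 3.5. □
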